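# Rapid Mixing at Every Fixed Temperature for Matching Problems with Bounded Group Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moothedath, Chaporkar and Belur analysed a Metropolis chain for matching $m$ items to $n$ slots under an unstructured utility. Their mixing bound is exponential in the range of the utility. We consider sums of arbitrary functions of $K$ disjoint groups of slots, each of range at most $\Delta$, and show that the range of one summand controls the mixing. Let $\beta$ be the inverse temperature and $a=e^{\beta\Delta}$. The relaxation time is at most $C(a)m$, whatever the number and sizes of the groups. For equal groups and $\beta\Delta\le\frac12\ln K-\ln2$, its worst-case value is $\Theta(a^2m)$. Once $\beta\Delta$ exceeds $\frac23\ln K$ by a large constant, it can be $\exp(\Omega(K^{1/3}))$, and no polynomial time sampler exists unless NP = RP. The method also treats hard constraints. For $m=O(K)$ jobs on $K$ identical machines and fixed $\kappa\in(0,1)$, the schedules meeting a deadline can be sampled and approximately counted if the deadline exceeds the average load by $1+\kappa$ times the longest job. With $1-\kappa$ in place of $1+\kappa$, even feasibility is NP-hard.

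## I. Introduction

Many allocation problems can be written as matchings in a complete bipartite graph, with objects on one side and places for them on the other. The value of an allocation is often far from a sum of edge weights, and the Metropolis algorithm is then a standard heuristic. This paper identifies a broad class of such values for which the algorithm converges quickly at low temperature.

Let $V_1$ be a set of $m$ *items* and $V_2$ a set of $n\ge m$ *slots*. Let $\mathcal N$ be the set of matchings that cover $V_1$. A utility $U:\mathcal N\to\mathbb R$ and a parameter $\beta\ge0$ define the Gibbs distribution $\pi(M)\propto e^{\beta U(M)}$. Moothedath, Chaporkar and Belur [1] proposed maximizing $U$ by sampling from $\pi$. They bounded the mixing time of their chain by
$$O\big(\alpha^6m^2n^2(m\ln n+\ln(\alpha/\epsilon))\big),\qquad \alpha=e^{\beta(U_{\max}-U_{\min})}.$$
This is polynomial only when $\alpha$ is. But $\pi$ is within a factor $\alpha$ of uniform, so in that regime a sample is only polynomially more likely to be good than a blind guess. For optimization, the important case is that of exponentially large $\alpha$.

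**Definition I.1.** A utility is *grouped, with range $\Delta$*, if $V_2$ is partitioned into groups $B_1,\dots,B_K$ and
$$U(M)=\sum_{j=1}^K u_j(M_j),\qquad \max u_j-\min u_j\le\Delta ,$$
where $M_j$ is the set of edges of $M$ that meet $B_j$. Throughout, $a=e^{\beta\Delta}$.

The functions $u_j$ are otherwise arbitrary, and $\alpha$ can be as large as $a^K$.

Some special cases have been studied. Groups of one slot give weighted permanents, for which polynomial time samplers are known [2], [3]. Caputo [4] obtained spectral gaps of optimal order for several exchange processes with single-site disorder. The closest result is that of Barvinok and Samorodnitsky [5]. For $m=n$, identical groups of fixed size and fixed $a$, they approximate the partition function within a polynomial factor by scaling. Their exponent depends on $a$ and on the group size. Here the groups may be different and arbitrarily large, the exponents are absolute, and for equal groups $a$ may grow like $\sqrt K$.

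The three examples of [1] have natural grouped forms.

### A. Job Scheduling

Each machine is a group. Given a deadline $T$, let $u_j=-1$ if machine $j$ finishes after $T$, and $u_j=0$ otherwise. Then $-U$ counts the late machines, and $\Delta=1$ for arbitrary processing times.

One can also forbid late machines altogether. For a fixed number of knapsack constraints, approximate counting is classical [6], [7], but the running times are exponential in the number of constraints. We treat the opposite regime, in which the number of machines is at least proportional to the number of jobs.

### B. Graph Colouring

Each colour is a group, and $u_j$ is the indicator that the $j$th colour class is independent. Again $\Delta=1$, for every graph and every number of colours.

### C. Multiple Knapsack Problem

Each knapsack is a group. Let $u_j$ be the reward of its contents if they fit, and zero otherwise. Then $\Delta$ is the largest reward of a single knapsack.

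The contributions of this paper are as follows.

- For every grouped utility, the chain of [1] has relaxation time at most $12a^{4a+2}m$. For equal groups and $K\ge4a^2$, the bound improves to $24a^2m$, which is optimal up to a constant.
- For $a\ge AK^{2/3}$, where $A$ is an absolute constant, the chain can be slow and sampling is NP-hard. Thus, for equal groups, worst-case tractability ends at $\beta\Delta=\Theta(\ln K)$. We do not close the gap between the constants $\frac12$ and $\frac23$.
- Under hereditary hard constraints, single-item moves have relaxation time $O(m)$ if $m=O(K)$ and every unplaced item always fits in a constant fraction (at least two) of the groups. For $m=O(K)$, this places the threshold for approximately counting schedules at Graham's bound [8].
- For knapsacks holding boundedly many items, with rewards in $[0,1]$ that do not depend on the knapsack, the chain reaches expected reward $\mathrm{OPT}-o(n)$ in polynomial time.

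The proofs combine three known devices:

- the splitting of weights used by Edwards and Sokal [9];
- the Holley–Stroock comparison [10];
- a Bochner inequality for birth and death chains [11].

The spectral criterion that results from the third is due to Chen, Chen, Chen, Yin and Zhang [12]; see also [13]. Bochner inequalities are used to decouple colour classes in [14]. Our contribution is an auxiliary chain that satisfies the criterion for every $a$. It needs only $O(a)$ groups to act as a reservoir, so the comparison is paid for those groups alone.

Section II proves hardness. Section III gives the algorithms and two facts about random bijections. Section IV develops the tools, and Section V proves the main results. Section VI lists open questions. Two computations are deferred to the Appendix.

## II. Complexity of the Problem

**Theorem II.1.** *There is an absolute constant $A$ with the following property. Unless NP = RP, no polynomial time algorithm samples from $\pi$ within total variation distance $1/4$ for all grouped utilities with $K$ groups of two slots, $m=n=2K$ and $a=\lceil AK^{2/3}\rceil$.*

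We reduce from three-dimensional matching. Let $H\subseteq W\times Y\times Y'$, where the three sets are disjoint and have size $q\le K^{1/3}$. Suppose that every element lies in at most $d_0$ triples.

Identify $W$ with $q$ of the groups and $Y\cup Y'$ with $2q$ of the items. Call these *special* and all others *ordinary*. The group utilities are zero except in two cases.

- A special group $w$ earns $\Delta$ if its slots hold $y,y'$, in this order, with $(w,y,y')\in H$.
- An ordinary group earns $\Delta$ if both its items are ordinary.

The triples realized by $M$ form a matching $H(M)$ in $H$.

**Lemma II.2.** *For all $d_0$ and $\eta>0$ there is $A$ such that, if $a\ge AK^{2/3}$ and $H_0$ is a perfect matching of $H$, then*
$$\pi\big(|H(M)|\le(1-\eta)q\big)\le e^{-q}\,\pi\big(H(M)=H_0\big).$$

*Proof.* The matchings with $H(M)=H_0$ have total weight $Z_0=(2K-2q)!\,a^K$.

Fix a matching $H_1$ of $H$ of size $q-d$. To build $M$ with $H(M)=H_1$, place the other $2d$ special items one at a time. Each has at most $2q$ possible slots in special groups, and at most $2q$ in ordinary groups that already hold a special item. Each of the at most $2K$ remaining choices costs a factor $1/a$. The ordinary items can then be placed in $(2K-2q)!$ ways. For $A\ge25$, the total weight is therefore at most
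$$Z_0\,a^{-d}(4q+2K/a)^{2d}\le Z_0(25/A)^d .$$
There are at most $(d_0+1)^q$ choices of $H_1$. It suffices to choose $A$ with $(d_0+1)(25/A)^\eta\le e^{-1}$. ∎

*Proof of Theorem II.1.* Petrank [15] showed that, for some constants $d_0$ and $\eta>0$, it is NP-hard to distinguish instances $H$ with a perfect matching from those in which every matching has size at most $(1-\eta)q$.

Take $K=q^3$, draw one sample $M$, and accept if $|H(M)|>(1-\eta)q$. In the first case we accept with probability at least $3/4-e^{-q}$, by Lemma II.2. In the second case we never accept. ∎

## III. Randomized Method

### A. Algorithms

The first algorithm is the lazy form of the chain in [1]. It is irreducible and reversible with respect to $\pi$.

> **Algorithm 1** (one step from $M\in\mathcal N$)
> 1. With probability $1/2$, do nothing.
> 2. Otherwise draw an item $y$ and a slot $z$ uniformly.
> 3. Form $M'$ by moving $y$ to $z$. If another item held $z$, it takes the former slot of $y$.
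> 4. Accept $M'$ with probability $\min\{1,e^{\beta(U(M')-U(M))}\}$.

For hard constraints we record only the group of each item. Each group $j$ has a nonempty family $\mathcal F_j$ of allowed sets of items. The family is *hereditary*, that is, closed under taking subsets. A partial assignment of items to groups is *feasible* if each group receives an allowed set. Let $\Omega$ be the set of feasible assignments of all items.

**Definition III.1.** The constraints have *slack* $\delta$ if, in every feasible partial assignment, every unassigned item can be added to at least $\delta K$ of the groups.

> **Algorithm 2** (one step from an assignment in $\Omega$)
> 1. With probability $1/2$, do nothing.
> 2. Otherwise draw an item and a group uniformly, and move the item there if the result is feasible.

This chain is reversible with respect to the uniform distribution on $\Omega$.

### B. Preliminary Results

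In this subsection, $\sigma$ is a uniform bijection from $N$ slots to $N$ items. Write $\partial_{zz'}f$ for the change in $f(\sigma)$ when the contents of $z$ and $z'$ are exchanged. The spectral gap of random transpositions [16] gives
$$\operatorname{Var}f\le\frac1{2N}\sum_{\{z,z'\}}\mathbb E(\partial_{zz'}f)^2. \tag{1}$$

The next lemma says that functions of small disjoint groups have little positive correlation in total. It is proved in the Appendix.

**Lemma III.2.** *Let $k\ge1$, and let $B_j$, $j\in J$, be disjoint sets of slots with $(k+1)|B_j|\le N$. Let $\sigma_j$ be the restriction of $\sigma$ to $B_j$. For all functions $h_j=h_j(\sigma_j)$ and $f=f(\sigma)$,*
$$\sum_{j\ne j'}\operatorname{Cov}(h_j,h_{j'})\le\frac2k\sum_j\operatorname{Var}h_j, \tag{2}$$
$$\sum_j\operatorname{Var}\mathbb E[f\mid\sigma_j]\le\Big(1+\frac2k\Big)\operatorname{Var}f. \tag{3}$$

## IV. Rapid Mixing Markov Chain

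For a lazy reversible chain $P$ with stationary distribution $\pi$, put
$$\mathcal E(f)=\tfrac12\sum_{M,M'}\pi(M)P(M,M')\big(f(M')-f(M)\big)^2 .$$
The *relaxation time* $t_{\rm rel}$ is the least constant such that $\operatorname{Var}_\pi f\le t_{\rm rel}\,\mathcal E(f)$ for all $f$. Let $\tau_\epsilon$ be the number of steps needed to come within total variation distance $\epsilon$ of $\pi$ from the worst start. By [17, Ch. 12],
$$\tau_\epsilon\le\big\lceil t_{\rm rel}\ln\big(1/(\epsilon\pi_{\min})\big)\big\rceil. \tag{4}$$

To study Algorithm 1, add $n-m$ dummy items and place them uniformly in the empty slots. A matching becomes a bijection $\sigma$ from slots to items, with
$$\pi(\sigma)\propto\prod_j w_j(\sigma_j),\qquad w_j=e^{\beta(u_j-\min u_j)}\in[1,a].$$

Let $w_{zz'}(\sigma)$ be the product of the weights of the one or two groups that meet $\{z,z'\}$. An exchange involving a real item is proposed with probability at least $1/(2mn)$ and accepted with probability at least $1/w_{zz'}(\sigma)$. An exchange of two dummies does not change the matching. Hence every function $f$ on $\mathcal N$ satisfies
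$$\mathcal E(f)\ge\frac1{4mn}\sum_{\{z,z'\}}\mathbb E_\pi\frac{(\partial_{zz'}f)^2}{w_{zz'}}. \tag{5}$$

### A. Birth and Death Chains

Let $\nu$ be a positive probability distribution on a hereditary family of subsets of a finite set. For a state $x$ and distinct elements $p,p'\notin x$, put
$$r_p(x)=\frac{\nu(x+p)}{\nu(x)},\qquad r_{pp'}(x)=\frac{\nu(x+p+p')}{\nu(x)},\qquad \nabla_p\phi(x)=\phi(x+p)-\phi(x).$$
Each quantity is set to zero if its additions are not possible. Define
$$\mathcal L_p\phi(x)=r_p(x)\nabla_p\phi(x)+\mathbf 1_{p\in x}\big(\phi(x-p)-\phi(x)\big),\qquad \mathcal L=\sum_p\mathcal L_p .$$

The generator $\mathcal L$ is irreducible and self-adjoint in $L^2(\nu)$, with Dirichlet form
$$\mathcal D(\phi)=\mathbb E_\nu\sum_pr_p(\nabla_p\phi)^2 .$$
Expanding in eigenfunctions shows that, for $\gamma>0$,
$$\gamma\operatorname{Var}_\nu\phi\le\mathcal D(\phi)\ \text{ for all }\phi\iff\|\mathcal L\phi\|^2\ge\gamma\mathcal D(\phi)\ \text{ for all }\phi. \tag{6}$$

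We use the following known inequality [11]. The Appendix includes a proof.

**Lemma IV.1.** *We have $\|\mathcal L_p\phi\|^2=\mathbb E_\nu[(r_p+r_p^2)(\nabla_p\phi)^2]$. For $p\ne p'$,*
$$\langle\mathcal L_p\phi,\mathcal L_{p'}\phi\rangle\ge\mathbb E_\nu\big[(r_pr_{p'}-r_{pp'})\nabla_p\phi\,\nabla_{p'}\phi\big].$$

Summing over $p$ and $p'$ gives
$$\|\mathcal L\phi\|^2\ge\mathcal D(\phi)-\mathbb E_\nu\Big[\sum_{p\ne p'}r_{pp'}\nabla_p\phi\,\nabla_{p'}\phi-\Big(\sum_pr_p\nabla_p\phi\Big)^2\Big]. \tag{7}$$

### B. Free Groups

Draw $\sigma$ from $\pi$. Then declare each group $j$ *free*, independently, with probability $1/w_j(\sigma_j)$. Let $F$ be the set of free groups and $N$ the number of slots in them. With $g_j=w_j-1\in[0,a-1]$, the joint law is
$$\hat{\mathbb P}(\sigma,F)\propto\prod_{j\notin F}g_j(\sigma_j).$$

Put $k=\lfloor4a\rfloor$. We condition on $F\in\mathcal A$, where $\mathcal A$ is one of two families.

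- **Case (i): arbitrary groups.** Fix $\min(k,K)$ largest groups, and let $\mathcal A$ consist of the sets containing all of them. Put $\rho=a^{-4a}$.
- **Case (ii): equal groups and $K\ge4a^2$.** Let $\mathcal A$ consist of the sets of at least $k$ groups. Put $\rho=1/2$.

In both cases,
$$\hat{\mathbb P}(F\in\mathcal A\mid\sigma)\ge\rho\quad\text{for every }\sigma. \tag{8}$$
In case (i) this is immediate. In case (ii), $|F|$ dominates a binomial variable of mean $K/a\ge4a$. A binomial variable is at least the integer part of its mean with probability at least $1/2$.

Let $\mathbb P=\hat{\mathbb P}(\cdot\mid F\in\mathcal A)$, and let $X=\{(j,\sigma_j):j\notin F\}$ record the groups that are not free. Given $X$, the remaining items are placed *uniformly* in the free slots. The next lemma shows that this uniform part carries a fixed share of the variance of every function.

**Lemma IV.2.** *For every $f=f(\sigma)$,*
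$$\operatorname{Var}_{\mathbb P}f\le3a\,\mathbb E_{\mathbb P}\operatorname{Var}(f\mid X).$$

*Proof.* The law of $X$ is
$$\nu(x)\propto N(x)!\prod_{(j,S)\in x}g_j(S).$$
Here $S$ denotes an injection from $B_j$ to the items. The pairs in $x$ have distinct groups, disjoint images and $g_j(S)>0$, and $F(x)\in\mathcal A$. Since $\mathcal A$ is closed under supersets, the support of $\nu$ is hereditary.

Fix $x$, and use the subscript $x$ for conditioning on $X=x$. Let
$$J=\{j\in F:F\setminus\{j\}\in\mathcal A\}.$$
For each $j\in J$, at least $k$ other free groups are at least as large as $B_j$. Thus $(k+1)|B_j|\le N$, and Lemma III.2 applies under $\mathbb P_x$. Only pairs $(j,S)$ with $j\in J$ can be added to $x$, and for these
$$r_{(j,S)}(x)=g_j(S)\,\mathbb P_x(\sigma_j=S). \tag{9}$$

We first bound the bracket in (7), for an arbitrary function $\phi$. For $j\in J$, put $h_j(S)=g_j(S)\nabla_{(j,S)}\phi(x)$.

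In case (ii) with $|F|\le k+1$, no two pairs can be added together, so the bracket is nonpositive. In every other situation, for distinct $j,j'\in J$,
$$r_{(j,S)(j',S')}(x)=g_j(S)g_{j'}(S')\,\mathbb P_x(\sigma_j=S,\ \sigma_{j'}=S').$$
Two pairs with the same group cannot both be added. The bracket therefore equals
$$\sum_{j\ne j'}\mathbb E_x[h_jh_{j'}]-\Big(\sum_j\mathbb E_xh_j\Big)^2=\sum_{j\ne j'}\operatorname{Cov}_x(h_j,h_{j'})-\sum_j(\mathbb E_xh_j)^2 .$$
By (2) and (9), this is at most
$$\frac2k\sum_j\mathbb E_xh_j^2\le\frac{2(a-1)}k\sum_pr_p(\nabla_p\phi)^2\le\frac12\sum_pr_p(\nabla_p\phi)^2 .$$
Now (6) and (7) give $\operatorname{Var}_\nu\phi\le2\mathcal D(\phi)$ for all $\phi$.

Apply this to $\phi(x)=\mathbb E_xf$. Whenever $(j,S)$ can be added to $x$, we have $\phi(x+(j,S))=\mathbb E_x[f\mid\sigma_j=S]$. By (9), (3) and $k\ge4$,
$$\sum_pr_p(\nabla_p\phi)^2\le(a-1)\sum_{j\in J}\operatorname{Var}_x\mathbb E_x[f\mid\sigma_j]\le\tfrac32(a-1)\operatorname{Var}_xf .$$
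Consequently,
$$\operatorname{Var}_{\mathbb P}f=\mathbb E_{\mathbb P}\operatorname{Var}(f\mid X)+\operatorname{Var}_\nu\phi\le(3a-2)\,\mathbb E_{\mathbb P}\operatorname{Var}(f\mid X).\qquad∎$$

## V. Main Results

The first two theorems concern Algorithm 1.

**Theorem V.1.** *For every grouped utility of range $\Delta$ and every $\beta\ge0$,*
$$t_{\rm rel}\le12\,a^{4a+2}\,m .$$
*If the groups have equal size and $K\ge4a^2$, then*
$$t_{\rm rel}\le24\,a^2m .$$
*In both cases, $\tau_\epsilon\le\lceil t_{\rm rel}\,(m\ln(a^2n)+\ln\epsilon^{-1})\rceil$.*

**Theorem V.2.**

*(a) For all $m\le n$ and every partition into $K\ge4a^2$ equal groups, some grouped utility of range $\Delta$ has $t_{\rm rel}\ge a^2m/2$.*

*(b) There is an absolute constant $A$ such that, for all large $K$ and all $a\ge AK^{2/3}$, some grouped utility of range $\Delta$ with $K$ groups of two slots and $m=n$ has $t_{\rm rel}\ge\frac12e^{\lfloor K^{1/3}\rfloor}$.*

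Taking $K=\lfloor(a/A)^{3/2}\rfloor$ in (b) shows that any bound $C(a)m$ valid for all $K$ has $C(a)\ge\exp(\Omega(\sqrt a))$. A doubly exponential dependence on $\beta\Delta$ in the first bound of Theorem V.1 is therefore unavoidable.

The next two results concern hard constraints. As usual, FPRAS stands for fully polynomial randomized approximation scheme.

**Theorem V.3.** *Fix $\lambda,\delta>0$. For hereditary constraints with slack $\delta$, $m\le\lambda K$ and $\delta K\ge2$, Algorithm 2 has $t_{\rm rel}\le C(\lambda,\delta)\,m$. If feasibility can be tested in polynomial time, then $|\Omega|$ has an FPRAS.*

This includes proper colourings of dense graphs, for which much smaller slack is treated in [18]. Our application is to scheduling. For jobs of lengths $c_i$ on $K$ identical machines, put $\bar c=\sum_ic_i/K$ and $c_{\max}=\max_ic_i$. Graham [8] showed that greedy scheduling meets the deadline $\bar c+c_{\max}$.

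**Corollary V.4.** *Fix $\kappa\in(0,1)$ and $\lambda\ge3$, and consider instances with $m\le\lambda K$.*

*(a) For deadlines $T\ge\bar c+(1+\kappa)c_{\max}$, the schedules of makespan at most $T$ have a polynomial time almost uniform sampler, and their number has an FPRAS.*

*(b) For deadlines $T\ge\bar c+(1-\kappa)c_{\max}$, it is NP-hard to decide whether such a schedule exists.*

Finally, we return to optimization. Consider knapsacks of arbitrary capacities, each with $s$ slots. Item $i$ has an arbitrary volume and a reward in $[0,1]$ that does not depend on the knapsack. Add $\lceil m/s\rceil$ groups of $s$ slots and zero utility for the unpacked items. Use the utility of Section I-C, so that we may take $\Delta=s$. Its maximum is the best reward, $\mathrm{OPT}$, of a packing with at most $s$ items per knapsack.

**Theorem V.5.** *In this setting, for $2\le\beta\le\sqrt n$,*
$$\mathbb E_\pi U\ge\mathrm{OPT}-\frac{(5s+3\ln\beta)\,n}{\beta}.$$
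*For fixed $s$ and large $n$, let $K=n/s$ and $\beta=\ln(K/4)/(2s)$. From any start, Algorithm 1 then reaches expected reward $\mathrm{OPT}-O(n\ln\ln n/\ln n)$ in $O(nm^2\ln n)$ steps.*

Dedicated approximation schemes for this problem are known [19]. Theorem V.5 concerns the unmodified Metropolis chain.

***Proof of Theorem V.1.*** Let $s=\max_j|B_j|$ and $\bar\rho=\hat{\mathbb P}(F\in\mathcal A)$. By (8), $\pi(\sigma)\le(\bar\rho/\rho)\,\mathbb P(\sigma)$. Hence $\operatorname{Var}_\pi f\le(\bar\rho/\rho)\operatorname{Var}_{\mathbb P}f$.

Apply Lemma IV.2, and then apply (1) conditionally on $X$. When $F\in\mathcal A$ we have $N\ge s$, so $1/(2N)\le1/(s+N)$. This gives
$$\operatorname{Var}_\pi f\le\frac{3a}\rho\sum_{\{z,z'\}}\hat{\mathbb E}\Big[(\partial_{zz'}f)^2\,\frac{\mathbf 1\{z,z'\text{ lie in free groups}\}}{s+N}\Big]. \tag{10}$$

Fix $\sigma$, and let $N_{-j}$ be the number of free slots outside $B_j$. Since the groups are free independently, each with probability at least $1/a$,
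$$1\ge\hat{\mathbb E}\Big[\sum_{j\in F}\frac{|B_j|}N\Bigm|\sigma\Big]=\sum_j\frac{|B_j|}{w_j}\,\hat{\mathbb E}\Big[\frac1{|B_j|+N_{-j}}\Bigm|\sigma\Big]\ge\frac na\,\hat{\mathbb E}\Big[\frac1{s+N}\Bigm|\sigma\Big].$$

The groups of $z$ and $z'$ are free with probability $1/w_{zz'}$, and conditioning on this only increases $N$ stochastically. So the fraction in (10) has conditional expectation at most $a/(nw_{zz'})$. By (5),
$$\operatorname{Var}_\pi f\le\frac{3a^2}{\rho n}\sum_{\{z,z'\}}\mathbb E_\pi\frac{(\partial_{zz'}f)^2}{w_{zz'}}\le\frac{12a^2m}\rho\,\mathcal E(f).$$
The two values of $\rho$ give the two bounds.

Any two matchings differ on at most $2m$ groups, so $\pi_{\min}\ge(a^2n)^{-m}$ on $\mathcal N$. The mixing bound follows from (4). ∎

***Proof of Theorem V.2.*** (a) Fix an item $y$. Let $u_1=\Delta$ if $y$ lies in $B_1$. For $j>1$, let $u_j=-\Delta$ if $y$ lies in $B_j$. All other values are zero.

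The event $\Gamma$ that $y$ lies in $B_1$ has probability $a^2/(a^2+K-1)\le1/2$. A step proposes to move $y$ with probability at most $\frac12(\frac1m+\frac1n)\le\frac1m$. A move out of $B_1$ is accepted with probability $a^{-2}$. Thus $\mathcal E(\mathbf 1_\Gamma)\le\pi(\Gamma)/(a^2m)$, whereas $\operatorname{Var}_\pi\mathbf 1_\Gamma\ge\pi(\Gamma)/2$.

(b) We embed the familiar bottleneck for independent sets in bipartite expanders; compare [20]. Let $q=\lfloor K^{1/3}\rfloor$. Take a cubic bipartite graph with $q$ vertices on each side, in which every set of $t\le q/2$ left vertices has at least $(1+c)t$ neighbours. Random cubic bipartite graphs provide these, with an absolute constant $c>0$.

Split its edges into three perfect matchings $W,Y,Y'$, and identify each vertex with the triple of its edges. This defines $H$ as in Section II. The matchings of $H$ are the independent sets of the graph, and each side of the graph is a perfect matching of $H$.

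Let $\Gamma$ be the event that $H(M)$ has more than $q/2$ left vertices. One step changes at most two groups. A step leaving $\Gamma$ therefore reaches a state with $t$ left vertices, where $q/2-2<t\le q/2$. For $q\ge8$, such a state satisfies
$$|H(M)|\le t+q-(1+c)t\le(1-c/4)q .$$
Apply Lemma II.2 with $\eta=c/4$, taking each side in turn as $H_0$. We obtain
$$\mathcal E(\mathbf 1_\Gamma)\le e^{-q}\min\{\pi(\Gamma),\pi(\Gamma^c)\}\le2e^{-q}\operatorname{Var}_\pi\mathbf 1_\Gamma .\qquad∎$$

***Proof of Theorem V.3.*** Here $\pi$ is uniform on $\Omega$. Regard a feasible partial assignment $x$ as a set of pairs $(i,j)$, where $i$ is an item and $j$ its group. Let $R=R(x)$ be the number of unassigned items, and let $\Omega_x\subseteq\Omega$ be the set of completions of $x$. By slack, $|\Omega_x|\ge(\delta K)^R$.

*Step 1: a chain on partial assignments.* Put $\zeta=2\lambda/\delta$ and, in this proof, $k=\lceil2\zeta e^\zeta\rceil$. Let
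$$\nu(x)\propto\omega(R),\qquad \omega(R)=\frac{(R+k)!}{k!\,\zeta^R}.$$
Writing $N=R+k$, every possible addition has rate $\zeta/N$. We claim that
$$\operatorname{Var}_\nu\phi\le2e^\zeta\,\mathcal D(\phi)\quad\text{for all }\phi. \tag{11}$$

Let $\mathcal L^{j}=\sum_i\mathcal L_{(i,j)}$. With the other groups fixed, this generates a chain on the contents $S$ of group $j$, with total birth rate at most $\zeta$. For $\ell\ge1$, define
$$d_\ell=\sum_{t\ge0}\frac{\zeta^t(\ell-1)!}{(\ell+t-1)!}\in[1,e^\zeta],\qquad \psi(S)=d_1+\dots+d_{|S|}.$$
For $|S|=\ell\ge1$,
$$\mathcal L^j\psi(S)\le\zeta d_{\ell+1}-\ell d_\ell=-\ell\le-e^{-\zeta}\psi(S).$$
Pair this inequality with a nonnegative principal eigenfunction of the chain killed at $\emptyset$. It follows that the least eigenvalue of the killed operator $-\mathcal L^j$ is at least $e^{-\zeta}$. The variance of $\phi$ is at most the mean of $(\phi-\phi(\emptyset))^2$, so the spectral gap is also at least $e^{-\zeta}$. Applying (6), averaging over the other groups and summing over $j$, we get
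$$\sum_j\|\mathcal L^j\phi\|^2\ge e^{-\zeta}\mathcal D(\phi).$$

Now consider two additions to different groups, each possible at $x$. They can be made together exactly when their items differ, and then $r_{pp'}=\zeta^2/(N(N-1))$. Let $b_j\in\mathbb R^R$ have entries $\nabla_{(i,j)}\phi(x)$, and let $G=I-\mathbf 1\mathbf 1^{\top}/N$. Since $R\le N$, we have $0\preceq G\preceq I$, and so
$$\sum_{j\ne j'}b_j^{\top}Gb_{j'}\ge-\sum_j|b_j|^2 .$$
Only states with $R\ge1$ contribute, and these have $N-1\ge k$. Lemma IV.1 gives
$$\sum_{j\ne j'}\langle\mathcal L^j\phi,\mathcal L^{j'}\phi\rangle\ge\mathbb E_\nu\Big[\frac{\zeta^2}{N(N-1)}\sum_{j\ne j'}b_j^{\top}Gb_{j'}\Big]\ge-\frac\zeta k\,\mathcal D(\phi).$$
Thus $\|\mathcal L\phi\|^2\ge\frac12e^{-\zeta}\mathcal D(\phi)$, and (11) follows from (6).

*Step 2: comparison with complete assignments.* For $f$ on $\Omega$, let $\phi(x)$ be its mean on $\Omega_x$. Let $v_R$ be the average, over all sets of $R$ items, of the expected variance of $f$ given the groups of the other items.

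For each unassigned item $i$, the sets $\Omega_{x+(i,j)}$ partition $\Omega_x$. Hence
$$\sum_j\big(\nabla_{(i,j)}\phi(x)\big)^2\le(\delta K)^{1-R}\,|\Omega_x|\operatorname{Var}_{\Omega_x}f .$$
Also $\operatorname{Var}_\nu\phi\ge\nu(\Omega)\operatorname{Var}_\pi f$. Substitute both bounds in (11), and use $R\binom mR\le m^R/(R-1)!$ and $m\le\zeta\delta K/2$. We find
$$\operatorname{Var}_\pi f\le2e^\zeta\sum_{R=1}^m\frac{\omega(R-1)}{(\delta K)^{R-1}}R\binom mRv_R\le2e^\zeta m\sum_{R=1}^m\binom{R-1+k}k2^{1-R}v_R. \tag{12}$$

*Step 3: few unassigned items.* Each $\Omega_x$ is connected by single-item moves. To reach a target completion, handle the $R$ items in turn. Before moving an item to its target group, remove the other unhandled items from that group. Each has somewhere else to go, since $\delta K\ge2$. The item then fits, by heredity.

Suppose that $R\le\delta K/8$. Consider the chain on $\Omega_x$ that chooses one of the $R$ items uniformly and reassigns it to a uniform feasible group. Take two states that differ only in item $i$, which lies in group $j$ in one and in $j'$ in the other.

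- If $i$ is chosen, the states can be coupled to agree.
- If another item $i'$ is chosen, its feasible groups agree outside $\{j,j'\}$. With probability at least $1-2/(\delta K)$, it can be sent to the same such group in both states, and the distance stays one. Otherwise the distance is at most three: move $i'$ to such a common group, move $i$, and move $i'$ again.

The expected distance is at most $1-1/R+4/(\delta K)\le1-1/(2R)$. By path coupling [17, Chs. 13 and 14], the spectral gap is at least $1/(2R)$. Therefore $v_R\le2Rv_1$.

*Step 4: conclusion.* For $R>\delta K/8$, use $v_R\le\operatorname{Var}_\pi f$. Since $m\le\lambda K$, these terms contribute at most $\frac12\operatorname{Var}_\pi f$ to (12) once $K\ge K_0(\lambda,\delta)$. By Step 3, the other terms sum to $O_{\lambda,\delta}(mv_1)$. By slack, $v_1\le(2/\delta)\mathcal E(f)$. This proves the bound for $K\ge K_0$. For $K<K_0$ there are only finitely many instances, and each chain is irreducible.

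To count, introduce the items one at a time. The ratio of consecutive counts is the mean number of groups that accept the next item, and that number always lies in $[\delta K,K]$. Each subinstance satisfies the hypotheses and has a greedy starting state. Thus every ratio can be estimated to relative error $O(\epsilon/m)$ in polynomial time. ∎

***Proof of Corollary V.4.*** (a) A machine that refuses a job has load greater than $\bar c+\kappa c_{\max}$. Since $\bar c\le\lambda c_{\max}$, at most a fraction $\lambda/(\lambda+\kappa)$ of the machines do so. Apply Theorem V.3 with $\delta=\kappa/(\lambda+\kappa)$. If $\delta K<2$, then $m$ and $K$ are bounded and enumeration suffices.

(b) Take an instance of the NP-hard problem 3-Partition, with $3q$ numbers of total $qT$ to be split into triples of sum $T$. By adding a common constant to the numbers and adjusting $T$, we may assume that they lie strictly between $(1-\kappa/6)T/3$ and $(1+\kappa/6)T/3$.

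Use $K=\lceil6q/\kappa\rceil$ machines, and add $2(K-q)$ jobs of length $c_{\max}=(1+\kappa/6)T/3$. Then $m\le3K$, and
$$\bar c+(1-\kappa)c_{\max}\le qT/K+(3-\kappa)c_{\max}\le T .$$
A 3-partition gives a schedule, with the added jobs placed in pairs.

Conversely, no machine can take four jobs. As $m=2K+q$, some $q$ machines take three jobs each. These $3q$ jobs have total length at most $qT$. The added jobs are strictly longer than the original ones, so the $3q$ jobs are the original ones and form a 3-partition. ∎

***Proof of Theorem V.5.*** We use linear grouping [21] to show that good matchings are not too rare. Put $Q=\lfloor\beta\rfloor$, and divide the items into $Q$ classes according to reward intervals of length $1/Q$. Sort a class of $t$ items by increasing volume. Cut it into at most $Q$ consecutive blocks of $b=\lceil t/Q\rceil$ items, the last of which may be short.

Start from an optimal matching. In each class, replace the item of rank $i$ by the item of rank $i-b$, cyclically. Then permute the items within every block arbitrarily.

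Each item outside a first block has been replaced by one of no larger volume, whose reward is smaller by at most $1/Q$. The first blocks contain at most $m/Q+Q$ items, and each of these spoils at most one knapsack. All the resulting matchings therefore have utility at least
$$\mathrm{OPT}-m/Q-s(m/Q+Q)\ge u,\qquad u:=\mathrm{OPT}-5sn/\beta .$$

Count the dummies as one more block. Under the uniform distribution, the map from slots to blocks takes at most $(Q^2+1)^n\le\beta^{3n}$ equally likely values. Hence $U\ge u$ with probability at least $\beta^{-3n}$. By convexity of the log-partition function,
$$\beta\,\mathbb E_\pi U\ge\ln\mathbb E_{\rm unif}\,e^{\beta U}\ge\beta u-3n\ln\beta .$$
This is the first claim. For the second, the stated $\beta$ gives $K=4a^2$, and we apply Theorem V.1 with $\epsilon=1/n$. ∎

## VI. Conclusion

For a sum of bounded utilities on disjoint groups of slots, the Metropolis chain has linear relaxation time at every fixed temperature, with no further assumption on the summands. For equal groups, rapid mixing persists up to $\beta\Delta=\frac12\ln K-O(1)$, and sampling is hard from $\frac23\ln K+O(1)$. The same Bochner inequality handles hereditary constraints with slack when $m=O(K)$.

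Three questions remain open here.

1. Does rapid mixing continue up to $(\frac23-o(1))\ln K$?
2. At fixed temperature, can the mixing bound $O(m^2\ln n)$ be reduced to nearly linear?
3. Does Corollary V.4(a) hold without the assumption $m=O(K)$?

## References

[1] S. Moothedath, P. Chaporkar and M. N. Belur. Rapidly mixing Markov chain Monte Carlo technique for matching problems with global utility function. arXiv preprint, 2017.

[2] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18, 1989.

[3] M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

[4] P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. *ALEA* 4, 2008.

[5] A. Barvinok and A. Samorodnitsky. Computing the partition function for perfect matchings in a hypergraph. *Combin. Probab. Comput.* 20, 2011.

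[6] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.* 34, 2004.

[7] M. Dyer. Approximate counting by dynamic programming. *STOC*, 2003.

[8] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Tech. J.* 45, 1966.

[9] R. G. Edwards and A. D. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* 38, 1988.

[10] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

[11] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232, 2006.

[12] X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

[13] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

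[14] Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.

[15] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4, 1994.

[16] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.

[17] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[18] The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.

[19] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.* 35, 2005.

[20] M. Dyer, A. Frieze and M. Jerrum. On counting independent sets in sparse graphs. *SIAM J. Comput.* 31, 2002.

[21] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1, 1981.

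[22] Y. Filmus and E. Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probab. Theory Related Fields* 175, 2019.

## Appendix: Some Proofs

***Proof of Lemma III.2.*** Put $s_j=|B_j|\le N/2$ and $S_j=\sigma(B_j)$. Given these sets, their internal orders are independent and uniform. Averaging $h_j$ over the order preserves the covariances in (2) and does not increase the variances. We may therefore assume that $h_j$ depends only on $S_j$.

We recall the harmonic decomposition of functions on subsets; see [22]. A function $\varphi$ on the $\ell$-subsets of the items is *harmonic of degree $\ell$* if it sums to zero over the supersets of each $(\ell-1)$-set. Write
$$\varphi[S]=\sum_{I\subseteq S,\,|I|=\ell}\varphi(I),$$
and let $(s)_\ell$ denote the falling factorial. The following facts are standard.

1. For $s\le N/2$, every function on $s$-sets has the form $\sum_{\ell=0}^s\varphi_\ell[S]$, with $\varphi_\ell$ harmonic of degree $\ell$.
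2. For a uniform $s$-set $S$, components of different degrees are orthogonal. If $\varphi$ and $\varphi'$ both have degree $\ell$, then
$$\mathbb E\,\varphi[S]\varphi'[S]=\frac{(s)_\ell(N-s)_\ell}{(N)_{2\ell}}\sum_I\varphi(I)\varphi'(I).$$
3. By inclusion–exclusion, $\varphi[S^c]=(-1)^\ell\varphi[S]$.

Given $S_j$, the set $S_{j'}$ is a uniform subset of its complement. So for $\varphi$ of degree $\ell\le s_{j'}$,
$$\mathbb E\big[\varphi[S_{j'}]\mid S_j\big]=(-1)^\ell\frac{(s_{j'})_\ell}{(N-s_j)_\ell}\,\varphi[S_j].$$

Let $\varphi_{j\ell}$ be the components of $h_j$. For $1\le\ell\le s_j$, put
$$v_{j\ell}=\Big(\frac{(s_j)_\ell(N-s_j)_\ell}{(N)_{2\ell}}\Big)^{1/2}\varphi_{j\ell},\qquad \theta_{j\ell}=\frac{(s_j)_\ell}{(N-s_j)_\ell},$$
and let both be zero for larger $\ell$. With the Euclidean inner product, the identities above give
$$\operatorname{Var}h_j=\sum_{\ell\ge1}|v_{j\ell}|^2,\qquad \operatorname{Cov}(h_j,h_{j'})=\sum_{\ell\ge1}(-1)^\ell\sqrt{\theta_{j\ell}\theta_{j'\ell}}\;v_{j\ell}\cdot v_{j'\ell}.$$
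Degree $\ell$ therefore contributes
$$(-1)^\ell\Big(\Big|\sum_j\sqrt{\theta_{j\ell}}\,v_{j\ell}\Big|^2-\sum_j\theta_{j\ell}|v_{j\ell}|^2\Big)$$
to the left side of (2).

Put $t_j=s_j/(N-s_j)$. Then $t_j\le1/k$, $\sum_jt_j\le2$ and $\theta_{j\ell}\le t_j^\ell$. For odd $\ell$, the contribution is at most $\frac1k\sum_j|v_{j\ell}|^2$. For even $\ell$, the Cauchy–Schwarz inequality bounds it by
$$\Big(\sum_jt_j^2\Big)\sum_j|v_{j\ell}|^2\le\frac2k\sum_j|v_{j\ell}|^2 .$$
Summing over $\ell$ proves (2).

For (3), take $h_j=\mathbb E[f\mid\sigma_j]$ and $V=\sum_j\operatorname{Var}h_j$. By Cauchy–Schwarz and (2),
$$V^2=\operatorname{Cov}\Big(f,\sum_jh_j\Big)^2\le\operatorname{Var}f\cdot\Big(1+\frac2k\Big)V .\qquad∎$$

***Proof of Lemma IV.1.*** Reversibility gives
$$\langle\mathcal L_p\phi,\chi\rangle=-\mathbb E_\nu[r_p\nabla_p\phi\,\nabla_p\chi].$$
Wherever $r_p>0$, we have $\nabla_p\mathcal L_p\phi=-(1+r_p)\nabla_p\phi$. This proves the first formula.

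For the second, take $\chi=\mathcal L_{p'}\phi$. Where $r_{pp'}(x)>0$, write
$$\nabla^2\phi(x)=\phi(x+p+p')-\phi(x+p)-\phi(x+p')+\phi(x).$$
The states containing $p'$, written as $x+p'$, contribute
$$\mathbb E_\nu\big[r_{pp'}(\nabla_p\phi+\nabla^2\phi)\,\nabla^2\phi\big].$$
The states not containing $p'$ contribute
$$\mathbb E_\nu\big[r_pr_{p'}\nabla_p\phi\,\nabla_{p'}\phi-r_{pp'}\nabla_p\phi\,(\nabla_{p'}\phi+\nabla^2\phi)\big].$$
Their sum is
$$\mathbb E_\nu\big[r_{pp'}(\nabla^2\phi)^2\big]+\mathbb E_\nu\big[(r_pr_{p'}-r_{pp'})\nabla_p\phi\,\nabla_{p'}\phi\big],$$
and the first term is nonnegative. ∎
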